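# MULTIPLIER RULES FOR EQUILIBRIUM PROBLEMS WITH EQUILIBRIUM CONSTRAINTS BEYOND NORMAL COMPACTNESS AND CALMNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective problems with generalized order optimality and constraints $0\in q(x,y)+Q(x,y)$ in Asplund spaces, where the cost and $q$ are locally Lipschitzian. Mordukhovich proved a multiplier rule for them under sequential normal compactness (SNC) assumptions. We prove it under a strictly weaker hypothesis: small residuals can be moved, up to a fixed fraction of their size, into the directions of a bounded set $E$ by steps obeying Dini's condition, and normal compactness is required only along $E$. For compact $E$ the latter requirement disappears and the nontriviality condition becomes quantitative. Dini's condition is sharp among moduli dominating $\sqrt r$. In Hilbert spaces, for strictly differentiable $q$, the rule holds for all maximal monotone fields $Q(y)$, Lipschitzian costs and SNC ordering sets if and only if $q$ satisfies a Gårding inequality after a linear feedback. In weakly compactly generated Asplund spaces we also give a primal condition, free of normal compactness, that is necessary and sufficient for the existence of nonzero multipliers.

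**Key words.** multiobjective optimization, equilibrium constraints, multiplier rules, normal compactness, calmness, Gårding inequality, Fredholm alternative

*Mathematics Subject Classification (2020):* 90C29, 90C48, 49J52, 49J53, 49K27

## 1 Introduction

This paper concerns necessary conditions for multiobjective problems whose feasible points solve the parametric generalized equation

$$0\in q(x,y)+Q(x,y).\tag{1.1}$$

Here $q\colon X\times Y\to P$ and $Q\colon X\times Y\rightrightarrows P$. We write $T:=X\times Y$ and $u=(x,y)$, and denote the feasible set by $\Omega$. Given a cost $f\colon T\to Z$ and an ordering set $\Theta\subset Z$ containing $0$, a point $\bar u\in\Omega$ is *optimal with shifts* $z_k\to0$ if, for some neighborhood $U$ of $\bar u$,

$$f(u)-f(\bar u)+z_k\notin\Theta\quad\text{for all }u\in\Omega\cap U,\ k\in\mathbb N.\tag{1.2}$$

This is the model of equilibrium problems with equilibrium constraints (EPECs) studied by Mordukhovich [15]. His main result, [15, Theorem 3.4], is set in Asplund spaces with strictly Lipschitzian $f$ and $q$. It provides $(z^*,p^*)\ne0$ such that

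$$0\in\partial\langle z^*,f\rangle(\bar u)+\partial\langle p^*,q\rangle(\bar u)+D_N^*Q(\bar u,\bar p)(p^*),\qquad z^*\in N(0;\Theta),\tag{1.3}$$

where $\bar p:=-q(\bar u)$. The proof needs $\Theta$ to be SNC or $f^{-1}$ to be strongly partially SNC (PSNC). It also needs $Q$ to be SNC or $P$ to be finite-dimensional. Such assumptions are restrictive in function spaces; see Mehlitz [14].

Two ways of keeping multipliers from vanishing are commonly used. The first is a compactness condition on dual sequences. It includes the SNC and PSNC assumptions of Bao, Gupta and Mordukhovich [1], Bao and Mordukhovich [2], and Mordukhovich [18], some of which allow set-valued data; see also Zheng and Ng [20]. The finite codimension conditions of Ioffe [9] and of Liu, Lü, Zhang and Zhang [12] serve the same purpose. The second way is a linear error bound, called calmness or metric subregularity, as in [15, Section 5]. Gfrerer [7] and, recently, Mao and Ye [13] developed directional versions of both for scalar costs. We do not pursue directional refinements here.

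Our main result, Theorem 3.4, shows that these two mechanisms are the extreme cases of one condition, and that the linear rate in the second is unnecessary. It contains Theorems 3.2 and 3.4 of [15] and the PSNC rule for the whole system. It also applies to problems where PSNC and calmness both fail.

Section 2 collects the tools. Section 3 proves the main theorem and identifies Dini's condition as the threshold for the rate. Section 4 treats maximal monotone fields in Hilbert spaces and determines the strictly differentiable $q$ for which the rule holds with every such field. Section 5 characterizes the existence of multipliers in weakly compactly generated Asplund spaces and gives an application to proper efficiency.

Products carry the sum norm unless stated otherwise. We write $\mathbb B$ for the closed unit ball and $\sigma_E(w^*):=\sup_{e\in E}\langle w^*,e\rangle$.

## 2 Tools of Variational Analysis

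We follow [16]. For a subset $G$ of an Asplund space $V$, the Fréchet normal cone $\widehat N(v;G)$ consists of the $v^*$ with $\langle v^*,v'-v\rangle\le o(\|v'-v\|)$ for $v'\in G$. If $G$ is locally closed around $\bar v$, the limiting cone $N(\bar v;G)$ consists of the weak\* limits of sequences $v_k^*\in\widehat N(v_k;G)$ with $v_k\to\bar v$ in $G$. For both cones, the normal cone to a product is the product of the normal cones. The set $G$ is *SNC* at $\bar v$ if every such sequence that is weak\*-null is norm-null. A mapping is SNC if its graph is.

The inclusions $u^*\in\widehat D^*F(u,w)(w^*)$ and $u^*\in D_N^*F(u,w)(w^*)$ mean that $(u^*,-w^*)$ is, respectively, a Fréchet or a limiting normal to $\operatorname{gph}F$ at $(u,w)$. Consider Fréchet normals $(u_k^*,-w_k^*)\xrightarrow{w^*}0$ at graph points tending to the reference point. The inverse $F^{-1}$ is *strongly PSNC* there if always $\|w_k^*\|\to0$. It is *PSNC* if this holds whenever $\|u_k^*\|\to0$. The Fréchet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$.

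We use the following facts about Asplund spaces.

**(F1)** Bounded sequences in $V^*$ have weak\* convergent subsequences.

**(F2)** [16, Theorem 2.33]. Let $\varphi_1$ be Lipschitzian and $\varphi_2$ lower semicontinuous around $v$. For every $\xi>0$, each element of $\widehat\partial(\varphi_1+\varphi_2)(v)$ lies within $\xi$ of $\widehat\partial\varphi_1(v_1)+\widehat\partial\varphi_2(v_2)$ for some $v_1,v_2\in v+\xi\mathbb B$.

**(F3)** [16, Theorem 3.28]. If $f$ is strictly Lipschitzian at $\bar u$, then $D_N^*f(\bar u)(z^*)=\partial\langle z^*,f\rangle(\bar u)$. For strictly differentiable $f$ this set is $\{\nabla f(\bar u)^*z^*\}$.

**(F4)** (Borwein and Fitzpatrick [4].) Let $V$ be weakly compactly generated (WCG), for example reflexive or separable. If $A_1\supset A_2\supset\cdots$ are bounded subsets of $V^*$, then each point of $\bigcap_n\operatorname{cl}^*A_n$ is the weak\* limit of a sequence $v_n^*\in A_n$.

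The next lemma is a geometric form of the multidirectional mean value inequality of Clarke and Ledyaev [6]. We prove the version that we need.

**Lemma 2.1 (normals from the growth of the distance).** *Let $G\ne\emptyset$ be a closed subset of an Asplund space $V$, let $d:=\operatorname{dist}(\cdot;G)$, and let $v_0\in V$. Let $C\neq\emptyset$ be compact and convex, put $m:=\max_{c\in C}\|c\|$, and suppose that*

$$\gamma<\min_{c\in C}d(v_0+c)-d(v_0).$$

*Then for every $\eta>0$ there are $v\in G$ and $v^*\in\widehat N(v;G)$ with*

$$\|v^*\|\le1,\qquad \min_{c\in C}\langle v^*,c\rangle>\gamma,\qquad\|v-v_0\|\le d(v_0)+2m+\eta.$$

**Proof.** Choose $\beta$ strictly between the two sides of the assumed inequality. Then $\beta<m$. Consider the compact convex set $D:=\{(sc,s)\mid c\in C,\ 0\le s\le1\}$ and the convex function

$$\psi(v,h,s):=\|v_0+h-v\|-\beta s.$$

Its infimum over $G\times D$ is at most $d(v_0)$, and its subgradients have the form $(-b^*,b^*,-\beta)$ with $\|b^*\|\le1$.

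Given $\xi>0$, Ekeland's principle and (F2) yield a point $(v,h,s)\in G\times D$ with $\psi(v,h,s)<d(v_0)+\xi$, normals $v^*\in\widehat N(v;G)$ and $(h^*,s^*)\in\widehat N((h,s);D)$, and $b^*$ with $\|b^*\|\le1$, such that

$$\|v^*-b^*\|\le\xi,\qquad\|h^*+b^*\|\le\xi,\qquad|s^*-\beta|\le\xi.$$

For small $\xi$, the choice of $\beta$ excludes $s=1$. Since $(h,s)+(1-s)(c,1)\in D$ for $c\in C$, we get $\langle h^*,c\rangle+s^*\le0$. Hence $\langle v^*,c\rangle\ge\beta-(1+2m)\xi$. Moreover,

$$\|v-v_0\|\le\psi(v,h,s)+\beta s+\|h\|\le d(v_0)+\xi+2m.$$

For small $\xi$, the pair $v$, $v^*/(1+\xi)$ has the required properties. $\triangle$

## 3 Generalized Order Optimality under Calmness Modulo a Set

From now on we make the following **standing assumptions**:

- $X,Y,Z,P$ are Asplund spaces and $\bar u\in\Omega$;
- $f$ and $q$ are Lipschitzian around $\bar u$ with modulus $\ell\ge1$;
- $\Theta$ and $\operatorname{gph}Q$ are locally closed around $0$ and $(\bar u,\bar p)$, respectively.

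Put $W:=Z\times P$ and define the *residual mappings* from $T$ to $W$ by

$$\Phi(u):=\big(f(u)-f(\bar u)-\Theta\big)\times\big(q(u)+Q(u)\big),\qquad\Phi_k(u):=\Phi(u)+(z_k,0).$$

The graph of $\Phi$ is locally closed around $(\bar u,0)$, and (1.2) says that $0\notin\Phi_k(U)$ for all $k$.

**Definition 3.1 (multipliers and adjoint sequences).** *The* multiplier cone *$\Lambda$ is the set of $(z^*,p^*)\in W^*$ such that*

$$0\in D_N^*f(\bar u)(z^*)+D_N^*q(\bar u)(p^*)+D_N^*Q(\bar u,\bar p)(p^*),\qquad z^*\in N(0;\Theta).\tag{3.1}$$

*A bounded sequence $\{w_k^*\}\subset W^*$ is an* adjoint sequence *if there are $(u_k,w_k)\to(\bar u,0)$ in $\operatorname{gph}\Phi$ and $u_k^*\in\widehat D^*\Phi(u_k,w_k)(w_k^*)$ with $\|u_k^*\|\to0$.*

By (F3), condition (3.1) coincides with (1.3) when $f$ and $q$ are strictly Lipschitzian. Thus the multiplier rule is the assertion $\Lambda\ne\{0\}$.

**Lemma 3.2 (decomposition of adjoint sequences).** *Let $\{(z_k^*,p_k^*)\}$ be an adjoint sequence. Then there are $\theta_k\to0$ in $\Theta$, points $u_{1k},u_{2k}\to\bar u$ and $(u_{3k},v_k)\to(\bar u,\bar p)$ in $\operatorname{gph}Q$, and bounded dual sequences such that, for large $k$,*

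$$z_k^*\in\widehat N(\theta_k;\Theta),\quad u_{1k}^*\in\widehat\partial\langle z_k^*,f\rangle(u_{1k}),\quad u_{2k}^*\in\widehat\partial\langle p_k^*,q\rangle(u_{2k}),\quad u_{3k}^*\in\widehat D^*Q(u_{3k},v_k)(\tilde p_k^*),$$

$$\|u_{1k}^*+u_{2k}^*+u_{3k}^*\|\to0,\qquad\|\tilde p_k^*-p_k^*\|\to0.$$

*The limit of any weak\* convergent subsequence of $\{(z_k^*,p_k^*)\}$ belongs to $\Lambda$.*

**Proof.** Write $w_k=(f(u_k)-f(\bar u)-\theta_k,\ q(u_k)+v_k')$ with $\theta_k\in\Theta$ and $v_k'\in Q(u_k)$. Then $\theta_k\to0$ and $v_k'\to\bar p$.

In the inequality defining $(u_k^*,-w_k^*)\in\widehat N((u_k,w_k);\operatorname{gph}\Phi)$, first vary only $\theta\in\Theta$. This gives $z_k^*\in\widehat N(\theta_k;\Theta)$. Next fix $\theta_k$ and vary $(u,v)\in\operatorname{gph}Q$. Since $f$ and $q$ are Lipschitzian, this gives

$$(u_k^*,-p_k^*)\in\widehat\partial\big[\langle z_k^*,f\rangle+\langle p_k^*,q\rangle+\delta(\cdot;\operatorname{gph}Q)\big](u_k,v_k'),$$

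where $\delta(\cdot;\operatorname{gph}Q)$ is the indicator function and the first two terms do not depend on $v$. Two applications of (F2) with $\xi=1/k$ produce the decomposition. The dual sequences are bounded because $\|u_{1k}^*\|\le\ell\|z_k^*\|$ and $\|u_{2k}^*\|\le\ell\|p_k^*\|$.

Finally, $\widehat\partial\langle z^*,f\rangle(u)\subset\widehat D^*f(u)(z^*)$, and likewise for $q$. Passing to the limit by (F1) gives (3.1). $\triangle$

We now introduce the hypothesis of the main theorem. A *modulus* is a nondecreasing function $\omega\colon(0,\infty)\to[0,\infty)$. It is a *Dini modulus* if $\int_0^1\omega(t)\,dt/t<\infty$. Examples are $\kappa r^s$ with any $s>0$ and, for small $r$, $(\log(1/r))^{-s}$ with $s>1$.

**Definition 3.3 (calmness modulo a set, normal compactness along a set).** *Let $E\subset W$ be nonempty and bounded.*

(i) *The problem with shifts $z_k$ is* calm modulo $E$ *at $\bar u$, with ratio $\alpha\in[0,1)$ and modulus $\omega$, if there is $\delta>0$ with the following property. For all large $k$ and all $(u,w)\in\operatorname{gph}\Phi_k$ with $\|u-\bar u\|\le\delta$ and $0<\|w\|\le\delta$, some $(u',w')\in\operatorname{gph}\Phi_k$ satisfies*

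$$\|u'-u\|\le\omega(\|w\|),\qquad w'\in\|w\|\,(E+\alpha\mathbb B).\tag{3.2}$$

(ii) *The problem is* normally compact along $E$ *if $\limsup_k\sigma_E(w_k^*)\le0$ for every weak\*-null adjoint sequence.*

Enlarging $E$ weakens (i) and strengthens (ii). For $E=\mathbb B$, property (i) is automatic and (ii) is the PSNC property of $\Phi^{-1}$. For compact $E$, property (ii) is automatic.

**Theorem 3.4 (multiplier rule under calmness modulo a set).** *Under the standing assumptions, let $\bar u$ be optimal with shifts $z_k$. Suppose that the problem is calm modulo $E$ at $\bar u$ with ratio $\alpha<1$ and a Dini modulus. Then there is an adjoint sequence with*

$$\|w_k^*\|\le1,\qquad\liminf_{k\to\infty}\sigma_E(w_k^*)\ge1-\alpha.\tag{3.3}$$

*Consequently:*

(a) *if the problem is normally compact along $E$, then $\Lambda\ne\{0\}$;*

(b) *if $E$ is compact, there is $w^*\in\Lambda$ with $\|w^*\|\le1$ and $\sigma_E(w^*)\ge1-\alpha$.*

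**Proof.** Put $m:=\sup_{e\in E}\|e\|$. Decrease $\delta$ so that $\bar u+\delta\mathbb B\subset U$ and the sets

$$G_k:=\operatorname{gph}\Phi_k\cap\big[(\bar u+\delta\mathbb B)\times\delta\mathbb B\big]$$

are closed for all large $k$. Fix $\eta\in(0,1/2)$ and define

$$\lambda:=1-\eta,\qquad R(r):=\frac{\omega(r)+r}{\eta},\qquad\Sigma(r):=\sum_{n\ge0}R(\lambda^nr).$$

By monotonicity,

$$\sum_{n\ge0}\omega(\lambda^nr)\le\frac1{\log(1/\lambda)}\int_0^{r/\lambda}\frac{\omega(t)}t\,dt.$$

Hence $\Sigma(r)\to0$ as $r\downarrow0$. In Steps 1 and 2, $k$ is large depending on $\eta$.

*Step 1: a point where the residual cannot be reduced.* We use an iteration of Lyusternik–Graves type; cf. [10]. Start from $(\bar u,(z_k,0))\in G_k$. Whenever possible, replace the current point $(u,w)$ by a point $(u^+,w^+)\in G_k$ with

$$\|u^+-u\|\le R(\|w\|),\qquad\|w^+\|\le\lambda\|w\|.$$

The steps in $T$ have total length at most $\Sigma(\|z_k\|)$. If the process never stopped, the iterates would converge to some $(u,0)\in G_k$, contrary to optimality. So it stops at a point $(u_0,w_0)\in G_k$. With $r:=\|w_0\|$, which is nonzero by optimality, we have

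$$0<r\le\|z_k\|,\qquad\|u_0-\bar u\|\le\Sigma(\|z_k\|),$$

$$\|w\|>\lambda r\quad\text{for all }(u,w)\in G_k\text{ with }\|u-u_0\|\le R(r).\tag{3.4}$$

*Step 2: comparison of two distances.* Let $\varepsilon:=r/R(r)\le\eta$. Give $T\times W$ the equivalent norm $\varepsilon\|u\|+\|w\|$, whose dual norm is $\max\{\|u^*\|/\varepsilon,\|w^*\|\}$. Let $d$ be the distance to $G_k$ in this norm. By (3.4),

$$d(u_0,0)\ge(1-\eta)r.$$

Apply (3.2) at $(u_0,w_0)$. We obtain $(u',w')\in\operatorname{gph}\Phi_k$ and $e\in E$ with $\|u'-u_0\|\le\omega(r)$ and $\|w'-re\|\le\alpha r$. For large $k$ this point lies in $G_k$, so

$$d(u_0,re)\le\varepsilon\omega(r)+\alpha r\le(\eta+\alpha)r.$$

Now use Lemma 2.1 with $v_0=(u_0,re)$, $C=\{(0,-re)\}$, $\gamma=(1-\alpha-3\eta)r$ and tolerance $\eta r$. It gives $(u,w)\in G_k$ and $(u^*,-w^*)\in\widehat N((u,w);G_k)$ such that

$$\|u^*\|\le\eta,\qquad\|w^*\|\le1,\qquad\langle w^*,e\rangle>1-\alpha-3\eta,\tag{3.5}$$

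$$\varepsilon\|u-u_0\|+\|w-re\|\le(2m+2)r.$$

The last inequality yields

$$\|u-\bar u\|\le(2m+3)\,\Sigma(\|z_k\|),\qquad\|w\|\le(3m+2)\|z_k\|.\tag{3.6}$$

For large $k$, the sets $G_k$ and $\operatorname{gph}\Phi_k$ therefore agree near $(u,w)$. Hence $u^*\in\widehat D^*\Phi(u,w-(z_k,0))(w^*)$.

*Step 3: passage to the limit.* Take a sequence $\eta\downarrow0$. For each $\eta$, choose $k$ so large that $\|z_k\|$ and both bounds in (3.6) are below $\eta$. Then (3.5) gives an adjoint sequence satisfying (3.3).

By (F1) and Lemma 3.2, a subsequence converges weak\* to some $w^*\in\Lambda$ with $\|w^*\|\le1$. In case (a), (3.3) excludes $w^*=0$. In case (b), the convergence is uniform on $E$, so $\sigma_E(w^*)\ge1-\alpha$. $\triangle$

The next corollary recovers the two known mechanisms. Part (a) is known; it follows from the coderivative criterion for metric regularity [16, Theorem 4.18]. Part (b) with $E_0=\{0\}$ is a normal-form rule under calmness.

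**Corollary 3.5 (normal compactness and calmness as special cases).** *Let $\bar u$ be optimal.*

(a) *If $\Phi^{-1}$ is PSNC at $(0,\bar u)$, then $\Lambda\ne\{0\}$.*

(b) *Let $\Theta$ be SNC at $0$. Suppose that there are a nonempty compact set $E_0\subset P$ and numbers $\kappa\ge0$, $\alpha\in[0,1)$ such that, for each $(u,p)\in\operatorname{gph}(q+Q)$ near $(\bar u,0)$, some $(u',p')\in\operatorname{gph}(q+Q)$ satisfies*

$$\|u'-u\|\le\kappa\|p\|,\qquad p'\in\|p\|(E_0+\alpha\mathbb B).$$

*Then there is $(z^*,p^*)\in\Lambda$ of norm at most one with $z^*\ne0$ or $\sigma_{E_0}(p^*)\ge1-\alpha$.*

**Proof.** For (a), take $E=\mathbb B$, $\alpha=0$, $\omega=0$ and $(u',w')=(u,w)$.

For (b), replace $(z,p)\in\Phi_k(u)$ by $(z+f(u')-f(u),p')\in\Phi_k(u')$. This gives (3.2) with $\omega(r)=\kappa r$ and $E=(1+\ell\kappa)\mathbb B_Z\times[0,1]E_0$. Pass to a weak\* convergent subsequence in (3.3), with limit $(z^*,p^*)\in\Lambda$. If $z^*=0$, then $\|z_k^*\|\to0$ by Lemma 3.2 and the SNC property. Hence $\sigma_{E_0}(p^*)\ge1-\alpha$. $\triangle$

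Let us check that part (a) contains the results of [15, Section 3] mentioned in the Introduction. Take a weak\*-null adjoint sequence and its decomposition from Lemma 3.2.

In [15, Theorem 3.2] we may put $P=\{0\}$, with $Q(u)=\{0\}$ on $\Omega$ and $Q(u)=\emptyset$ elsewhere. If $\Theta$ is SNC, then $\|z_k^*\|\to0$. The alternative hypothesis is that $f^{-1}$ is strongly PSNC and $D_N^*f(\bar u)(0)\cap(-N(\bar u;\Omega))=\{0\}$. The second condition forces $u_{1k}^*\xrightarrow{w^*}0$, and the first then gives $\|z_k^*\|\to0$.

In [15, Theorem 3.4], (F3) gives $D_N^*f(\bar u)(0)=D_N^*q(\bar u)(0)=\{0\}$. All three sequences $u_{ik}^*$ are therefore weak\*-null, and the compactness assumptions give $\|(z_k^*,p_k^*)\|\to0$.

The condition "$Q$ is SNC or $\dim P<\infty$" is printed only in case (b) of the latter theorem. Its proof uses the condition in both cases, and it cannot simply be omitted. Indeed, let $T=P=\ell^2$, $Q\equiv\{0\}$, $q(u)=(u_n/n)$, $f(u)=\sum_n u_n/n$ and $\Theta=\mathbb R_-$. Then $0$ is the only feasible point, while (1.3) forces $p_n^*=-z^*$ for all $n$, so $\Lambda=\{0\}$. The same example shows that $\alpha=1$ is not admissible in Theorem 3.4, since (3.2) always holds with $\alpha=1$ and $E=\{0\}$.

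The next example shows that nonlinear moduli give a real gain.

**Example 3.6 (no normal compactness and no linear modulus).** Let $X=Y=Z=P=\ell^2$, with unit vectors $e_n$. Let $Ay:=(y_n/n)$ and let $J$ be the right shift. Put

$$f(x,y):=Jx+Ay,\qquad q(x,y):=Ay+\|y\|^2y,\qquad Q\equiv\{0\},\qquad\Theta:=-\ell^2_+.$$

Neither $\Theta$ nor $Q$ is SNC. Feasibility means $y=0$, so $\bar u=0$ is optimal with shifts $z_k=e_1/k$. The points $y=e_n/n$ show that the constraint is not calm.

Let $(z,p)\in\Phi_k(x,y)$ have norm $r$. Since $\langle Ay,y\rangle\ge0$, both $\|Ay\|$ and $\|y\|^3$ are at most $\|p\|$. Thus $\zeta:=z-Ay$ has norm at most $r$, and

$$(\zeta_1e_1,0)\in\Phi_k(x-J^*\zeta,0).$$

The problem is therefore calm modulo the segment $[-1,1](e_1,0)$, with $\alpha=0$ and $\omega(r)=r+r^{1/3}$. Theorem 3.4(b) applies and gives a multiplier with $z^*\ne0$.

On the other hand, $\{(0,e_n)\}$ is a weak\*-null adjoint sequence because $Ae_n\to0$. So $\Phi^{-1}$ is not PSNC. Suppose that the problem is calm modulo some $E$ with a linear modulus $\kappa r$. Take $y=e_n/n$, $x=-J^*Ay$, $k\ge n^3$ and $w=(z_k,q(x,y))$, so that $r=\|w\|=n^{-2}(1+o(1))$. The point in (3.2) satisfies

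$$\langle(0,e_n),w'\rangle\ge\frac{1/n-\kappa r}{n}=r(1-o(1)).$$

Hence $\liminf_n\sigma_E(0,e_n)\ge1-\alpha$, and the problem is not normally compact along $E$.

We now show that Dini's condition is the exact threshold among moduli dominating $\sqrt r$. Adding $\sqrt r$ to a modulus preserves (3.2) and does not affect Dini's condition.

**Theorem 3.7 (sharpness of Dini's condition).** *Let $\omega$ be a modulus with $\omega(r)\ge\sqrt r$ on $(0,1]$ and $\int_0^1\omega(t)\,dt/t=\infty$. There is a problem with $T=Z=c_0$, a linear cost and a closed convex feasible set that has the following property. At some optimal solution it is calm modulo $E=\{0\}$ with ratio $1/2$ and modulus $\omega$, but $\Lambda=\{0\}$.*

**Proof.** Index coordinates by $n\ge0$. The numbers $a_n:=\omega(4^{-n})/2$ are positive and nonincreasing, and $\sum a_n=\infty$. Let

$$\Omega:=\{u\in c_0\mid|u_{n+1}-u_n|\le a_n\text{ for all }n\},\qquad f(u):=(2^{-n}u_n),\qquad\Theta:=\{0\}.$$

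Represent $\Omega$ in the form (1.1) with $P=\{0\}$ as above, and put $z_k:=-(2^{-n}/k)_n$. Since $c_0$ contains no nonzero constant sequence, $f(u)+z_k\ne0$ for all $u$. Thus $\bar u=0$ is optimal. The convex set $\Omega$ contains all $\pm a_ne_n$, so $N(0;\Omega)=\{0\}$. As $f^*$ is injective, $\Lambda=\{0\}$.

To verify (3.2), put $s:=1/k$ and take $u\in\Omega$ with

$$r:=\sup_n2^{-n}|u_n-s|\le\min\{1,a_0\}.$$

Let $N$ be the least index with $2^{N-1}r\ge a_N$. Then $N\ge1$. Define

$$b_n:=2^{n-1}r\quad(n\le N),\qquad b_{n+1}:=b_n+a_n\quad(n\ge N).$$

For all $n$ we have $0\le b_{n+1}-b_n\le a_n$ and $b_n\le2^{n-1}r$. Also $b_n\to\infty$.

Let $u_n'$ be the point of $[s-b_n,s+b_n]$ nearest to $u_n$. Pointwise maxima and minima preserve the bounds $a_n$ on increments, and $u_n'=u_n$ for large $n$. Hence $u'\in\Omega$ and $\|f(u')+z_k\|\le r/2$.

It remains to estimate the step. We have $|u_n-s|\le b_n+2^{N-1}r$. For $n\le N$ this follows from the definition of $r$, and for $n>N$ from the bounds on the increments of $u$. Therefore

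$$\|u'-u\|\le2^{N-1}r<2a_{N-1}=\omega(4^{-(N-1)}),$$

where the strict inequality is the minimality of $N$. If $r\ge4^{-(N-1)}$, the right side is at most $\omega(r)$. Otherwise $2^{N-1}r<\sqrt r\le\omega(r)$. $\triangle$

In particular, Theorem 3.4 holds for the moduli $(\log(1/r))^{-s}$, $s>0$, exactly when $s>1$.

## 4 EPECs with Monotone Fields

In this section $Y=P$ is a Hilbert space identified with its dual. Variational inequalities correspond to fields $Q(y)=\partial\psi(y)$ with $\psi$ convex. We first observe that, in infinite dimensions, they never satisfy the SNC assumption of [15]. See [14] for related results in function spaces.

**Proposition 4.1 (failure of normal compactness).** *If $\dim Y=\infty$, the graph $G$ of a maximal monotone operator on $Y$ is SNC at none of its points.*

**Proof.** We may take the point to be the origin. Fix $n\in\mathbb N$ and a finite-dimensional subspace $L\subset Y$, and put $t:=n^{-2}$. By Minty's theorem, $(y,v)\mapsto y+v$ is a homeomorphism of $G$ onto $Y$. Hence the vectors $e$ for which the set

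$$C_e:=\{t(e+h,-e+h')\mid h,h'\in n\mathbb B_L\}$$

meets $G$ lie in a compact subset of $Y$. Choose a unit vector $e$ outside it.

Lemma 2.1 with $v_0=0$ and $\gamma=0$ gives a Fréchet normal $(y_n^*,v_n^*)$ that is positive on $C_e$, at a point of norm $O(1/n)$. Normalize it by $\|y_n^*\|+\|v_n^*\|=1$. Positivity on $C_e$ shows that the projections of $y_n^*$ and $v_n^*$ onto $L$ have norms below $1/n$. At step $n$, take for $L$ the span of the components of the preceding normals. The resulting sequence is weakly null but not norm-null. $\triangle$

For strongly monotone variational inequalities one can work with the Lipschitzian solution map, as in [8]. The following condition is weaker and allows multiple equilibria.

**(G)** *There are a bounded linear operator $\Gamma\colon Y\to X$, a compact linear operator $K\colon Y\to Y$ and $c>0$ such that*

$$\langle q(x+\Gamma h,y+h)-q(x,y),h\rangle\ge c\|h\|^2-\|Kh\|^2$$

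*for all $(x,y)$ near $\bar u$ and all small $h$.*

This is a Gårding inequality after the feedback $\Gamma$. It holds with $\Gamma=0$ for $q(x,y)=-\Delta y-\mu y-x$ on $H_0^1$ of a bounded domain, for every real $\mu$.

**Theorem 4.2 (multiplier rule under a Gårding inequality).** *Let $\bar u$ be optimal, let $\Theta$ be SNC at $0$, and let (G) hold. Suppose that $y\mapsto Q(x+\Gamma y,y)$ is maximal monotone for every $x$ near $\bar x-\Gamma\bar y$. Then $\Lambda\ne\{0\}$.*

The monotonicity assumption holds for every $\Gamma$ if $Q=Q(y)$ is maximal monotone. For $\Gamma=0$ it imposes nothing on the dependence on $x$ beyond the standing closedness of the graph.

**Proof.** We first show that, at graph points $(x,y,v)$ near $(\bar u,\bar p)$,

$$u^*\in\widehat D^*Q(x,y,v)(p)\ \Longrightarrow\ \langle u^*,(\Gamma p,p)\rangle\ge0.\tag{4.1}$$

This positivity property goes back to Poliquin and Rockafellar [19]. The operator $M(h):=Q(x+\Gamma h,y+h)-v$ is maximal monotone and $0\in M(0)$. Define $y^*\in Y$ by $\langle y^*,h\rangle=\langle u^*,(\Gamma h,h)\rangle$. Then $(y^*,-p)\in\widehat N((0,0);\operatorname{gph}M)$.

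For $t>0$, Minty's theorem gives $t(h_t,m_t)\in\operatorname{gph}M$ with $h_t+m_t=y^*-p$. Since $\langle h_t,m_t\rangle\ge0$, the pairs $(h_t,m_t)$ are bounded. Moreover,

$$0\ge-\|h_t+p\|^2=\langle h_t+p,m_t-y^*\rangle\ge-\big(\langle y^*,h_t\rangle-\langle p,m_t\rangle\big)-\langle y^*,p\rangle.$$

The expression in parentheses has nonpositive upper limit as $t\downarrow0$. This proves (4.1).

Now take a weak\*-null adjoint sequence $(z_k^*,p_k^*)$ with its decomposition, and put $d_k:=(\Gamma p_k^*,p_k^*)$. Test the subgradient $u_{2k}^*$ in the direction $-d_k$, and use (G) at $u_{2k}-td_k$ with $h=tp_k^*$. This gives

$$\langle u_{2k}^*,d_k\rangle\ge c\|p_k^*\|^2-\|Kp_k^*\|^2.$$

By (4.1) and $\|\tilde p_k^*-p_k^*\|\to0$, we have $\liminf\langle u_{3k}^*,d_k\rangle\ge0$. Since $\Theta$ is SNC, $\|z_k^*\|\to0$, and hence $\|u_{1k}^*\|\to0$. Pairing $u_{1k}^*+u_{2k}^*+u_{3k}^*$ with $d_k$, we obtain

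$$c\|p_k^*\|^2\le\|Kp_k^*\|^2+o(1)\to0.$$

Corollary 3.5(a) completes the proof. $\triangle$

The main point of this section is that (G) is also necessary.

**Theorem 4.3 (characterization of the admissible base mappings).** *Let $X$ and $Y$ be Hilbert spaces, let $q\colon X\times Y\to Y$ be strictly differentiable at $\bar u$, and put $\bar p:=-q(\bar u)$. The following are equivalent.*

(a) *Condition (G) holds.*

(b) *One has $\Lambda\ne\{0\}$ whenever $Q=Q(y)$ is maximal monotone, the standing assumptions hold, $\Theta$ is SNC at $0$, and $\bar u$ is optimal.*

(c) *One has $\Lambda\ne\{0\}$ whenever $Q=\partial\psi(y)$ with $\psi$ proper, convex and lower semicontinuous, $\Theta=\mathbb R_-$, and $\bar u$ minimizes over $\Omega$ a real function $f$ that is strictly differentiable at $\bar u$.*

**Proof.** Theorem 4.2 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that (a) fails. We construct $\psi$ and $f$ violating (c). Give $T$ its Hilbert norm, put $B:=\nabla_xq(\bar u)$ and $A:=\nabla_yq(\bar u)$, and write $\Pi_L$ for the orthogonal projection onto $L$.

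*Step 1: an orthonormal sequence.* Fix a finite-dimensional subspace $L\subset Y$. For each $j$ there is a unit vector $h_j$ with

$$\langle Ah_j,h_j\rangle+j\|B^*h_j\|^2+j\|\Pi_Lh_j\|^2<1/j.$$

Otherwise strict differentiability would give (G) with $\Gamma=jB^*$, $K=\sqrt j\,\Pi_L$ and $c=1/(2j)$. It follows that $B^*h_j\to0$, $\Pi_Lh_j\to0$ and $\limsup\langle Ah_j,h_j\rangle\le0$. These properties survive projection onto $L^\perp$ and normalization.

We can thus choose unit vectors $p_n$ inductively so that

$$p_n\perp\{p_i,Ap_i,A^*p_i\mid i<n\},\qquad\|B^*p_n\|\le1/n,\qquad\langle Ap_n,p_n\rangle\le1/n.$$

*Step 2: the field.* Let $V$ be the closed span of the $p_n$. Define a bounded self-adjoint operator $M\ge0$ by $Mp_n:=(1/n-\langle Ap_n,p_n\rangle)p_n$ and $M=0$ on $V^\perp$. Put

$$\psi(y):=\langle\bar p,y\rangle+\tfrac12\langle M(y-\bar y),y-\bar y\rangle+\delta(y-\bar y;V).$$

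Then $Q(y)=\bar p+M(y-\bar y)+V^\perp$ on $\bar y+V$. Hence $D_N^*Q(\bar u,\bar p)(p)=\{0\}\times(Mp+V^\perp)$ for $p\in V$, and this set is empty for $p\notin V$.

Define $\mathcal L\colon X\times V\to V$ by $\mathcal L(\xi,h):=\Pi_V(B\xi+Ah)+Mh$. By Step 1,

$$\mathcal L^*p_n=(B^*p_n,\ p_n/n).$$

Thus $\mathcal L^*$ is injective but not bounded below, so its range is not closed. Choose $g$ in the closure of this range but not in the range.

*Step 3: the cost.* For $u\in\Omega$ we have $u-\bar u\in X\times V$ and $\mathcal L(u-\bar u)=o(\|u-\bar u\|)$. Approximating $g$ by vectors $\mathcal L^*p$ shows that $\langle g,u-\bar u\rangle=o(\|u-\bar u\|)$ on $\Omega$. The bounded nondecreasing function

$$\mu(t):=\sup\Big\{\frac{|\langle g,u-\bar u\rangle|}{\|u-\bar u\|}\ \Big|\ u\in\Omega,\ 0<\|u-\bar u\|\le t\Big\},\qquad\sup\emptyset:=0,$$

therefore tends to $0$ as $t\downarrow0$. Let

$$f(u):=\langle g,u-\bar u\rangle+\int_0^{2\|u-\bar u\|}\mu(t)\,dt.$$

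Then $f$ is strictly differentiable at $\bar u$ with gradient $g$, and $f\ge0=f(\bar u)$ on $\Omega$.

If $(z^*,p)\in\Lambda$, then $p\in V$, and projecting (3.1) onto $X\times V$ gives $z^*g+\mathcal L^*p=0$. The choice of $g$ forces $z^*=0$, and injectivity gives $p=0$. Thus (c) fails. $\triangle$

## 5 A Fredholm Alternative for EPECs

For a linear operator, the adjoint equation has only the trivial solution exactly when the range is dense. This involves no compactness, and we now prove its counterpart for (3.1).

Two earlier characterizations should be compared with it. Kruger's extended extremal principle (see [5]) characterizes the *approximate* dual conditions, whose multipliers may vanish in the limit. The pointbased characterizations of linear suboptimality in [17, Section 5.4] need additional assumptions in infinite dimensions.

We begin with a separation statement. For a singleton $C$ it expresses the known polarity between Clarke tangents and limiting normals [16]. Testing on finitely many directions at a time is in the spirit of Ioffe's approximate subdifferential [10].

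**Lemma 5.1 (limiting normals positive on a convex set).** *Let $V$ be a WCG Asplund space, let $G\subset V$ be locally closed around $\bar v\in G$, and let $C\subset V$ be nonempty and convex. There is $v^*\in N(\bar v;G)$ with $\inf_{c\in C}\langle v^*,c\rangle>0$ if and only if*

$$\gamma:=\inf_H\ \limsup_{v\xrightarrow{G}\bar v,\ t\downarrow0}\ \min_{c\in H}\frac{\operatorname{dist}(v+tc;G)}t>0,$$

*where $H$ runs over the nonempty finite subsets of $C$.*

**Proof.** We may assume that $G$ is closed. Let $v^*$ be as stated, and take $v_k\to\bar v$ and $v_k^*\in\widehat N(v_k;G)$ with $v_k^*\xrightarrow{w^*}v^*$ and $\|v_k^*\|\le m$. Fix $k$ and $c$. Choose $g_t\in G$ with $\|v_k+tc-g_t\|\le\operatorname{dist}(v_k+tc;G)+t^2$. Then $\|g_t-v_k\|=O(t)$, and

$$t\langle v_k^*,c\rangle=\langle v_k^*,v_k+tc-g_t\rangle+\langle v_k^*,g_t-v_k\rangle\le m\operatorname{dist}(v_k+tc;G)+o(t).$$

For a finite $H$, let $t\downarrow0$ and then $k\to\infty$. This gives $m\gamma\ge\inf_{c\in C}\langle v^*,c\rangle>0$.

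Conversely, let $0<\gamma'<\gamma$. Denote by $A_n$ the set of Fréchet normals of norm at most one at points of $G$ within $1/n$ of $\bar v$. Fix $n$ and a finite set $H\subset C$, and apply the definition of $\gamma$ to a sufficiently fine finite net of $\operatorname{co}H$. We find $v_0\in G$ arbitrarily near $\bar v$ and arbitrarily small $t>0$ with

$$\min_{c\in\operatorname{co}H}\operatorname{dist}(v_0+tc;G)>\gamma't.$$

Lemma 2.1, applied to $t\operatorname{co}H$, gives an element of $A_n$ that exceeds $\gamma'$ on $H$. So the weak\* compact sets

$$\{v^*\in\operatorname{cl}^*A_n\mid\langle v^*,c\rangle\ge\gamma'\text{ for all }c\in H\}$$

have the finite intersection property. Any common point is at least $\gamma'$ on $C$, and it belongs to $N(\bar v;G)$ by (F4). $\triangle$

A *base* is a tuple $b=(u_1,u_2,\theta,u_3,v)$ with $u_1,u_2\in T$, $\theta\in\Theta$ and $(u_3,v)\in\operatorname{gph}Q$. Put $\bar b:=(\bar u,\bar u,0,\bar u,\bar p)$. For $t>0$ and $\tau=(h,\zeta,\pi,e)\in T\times Z\times P\times W$ with $e=(e_Z,e_P)$, define

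$$\begin{aligned}\Delta(b,t;\tau):={}&\Big\|\frac{f(u_1+th)-f(u_1)}t-\zeta\Big\|+\Big\|\frac{q(u_2+th)-q(u_2)}t-\pi\Big\|\\&+\frac{\operatorname{dist}(\theta+t(\zeta+e_Z);\Theta)}t+\frac{\operatorname{dist}\big((u_3+th,\,v-t(\pi+e_P));\operatorname{gph}Q\big)}t.\end{aligned}$$

This is the relative error left when the move $th$ is used to compensate the perturbation $te$. For a nonempty convex set $D\subset W$, let

$$\operatorname{gap}(D):=\inf_H\ \limsup_{b\to\bar b,\ t\downarrow0}\ \min_{\tau\in H}\Delta(b,t;\tau),$$

where $H$ runs over the nonempty finite subsets of $T\times Z\times P\times D$. If $f$ and $q$ are strictly differentiable, $\Theta=\{0\}$ and $Q\equiv\{0\}$, then $\operatorname{gap}(\{e\})$ is the distance from $e$ to the range of $\nabla(f,q)(\bar u)$.

**Theorem 5.2 (necessary and sufficient condition for multipliers).** *In addition to the standing assumptions, let $X,Y,Z,P$ be WCG, and let $D\subset W$ be nonempty and convex. There is $w^*\in\Lambda$ with $\inf_{e\in D}\langle w^*,e\rangle>0$ if and only if $\operatorname{gap}(D)>0$. In particular,*

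$$\Lambda\ne\{0\}\iff\operatorname{gap}(\{e\})>0\ \text{ for some }e\in W.$$

**Proof.** Apply Lemma 5.1 to $G:=\operatorname{gph}f\times\operatorname{gph}q\times\Theta\times\operatorname{gph}Q$, at the point determined by $\bar b$, and to

$$C:=\big\{(h,\zeta;\ h,\pi;\ \zeta+e_Z;\ h,-\pi-e_P)\ \big|\ (h,\zeta,\pi)\in T\times Z\times P,\ e\in D\big\}.$$

Near $(\bar u,f(\bar u))$ we have

$$\operatorname{dist}((u,z);\operatorname{gph}f)\le\|f(u)-z\|\le\ell\operatorname{dist}((u,z);\operatorname{gph}f),$$

and likewise for $q$. Hence $\gamma\le\operatorname{gap}(D)\le\ell\gamma$.

The limiting normals to $G$ are the tuples $(u_1^*,-z_1^*;\ u_2^*,-p_1^*;\ z^*;\ u_3^*,-p^*)$ with

$$u_1^*\in D_N^*f(\bar u)(z_1^*),\quad u_2^*\in D_N^*q(\bar u)(p_1^*),\quad z^*\in N(0;\Theta),\quad u_3^*\in D_N^*Q(\bar u,\bar p)(p^*).$$

On $C$, such a functional takes the values

$$\langle u_1^*+u_2^*+u_3^*,h\rangle+\langle z^*-z_1^*,\zeta\rangle+\langle p^*-p_1^*,\pi\rangle+\langle(z^*,p^*),e\rangle.$$

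Their infimum is positive exactly when the first three functionals vanish and $\inf_{e\in D}\langle(z^*,p^*),e\rangle>0$. The vanishing conditions amount to (3.1). $\triangle$

As an application we obtain strictly positive multipliers for ordering cones such as that of $L^2$, which is not SNC and has no bounded base. Let $\Theta$ be a closed convex cone and put $I:=f(\Omega\cap U)-f(\bar u)-\Theta$. Following Borwein [3], call $\bar u$ *locally properly efficient* if, for some neighborhood $U$, the contingent cone to $I$ at $0$ meets $\Theta$ only at the origin. The next result is a nonconvex relative of the strict separation theorem of Kreps [11]. Multipliers cannot be averaged here, so the usual countable exhaustion is carried out in the primal space.

**Corollary 5.3 (strictly positive multipliers at properly efficient points).** *In the setting of Theorem 5.2, let $Z$ be separable and let $\Theta\ne\{0\}$ be a closed convex cone. Suppose that $\bar u$ is locally properly efficient and that, for some $\kappa$,*

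$$\operatorname{dist}(u;\Omega)\le\kappa\operatorname{dist}(0;q(u)+Q(u))\quad\text{for all }u\text{ near }\bar u.$$

*Then there is $(z^*,p^*)\in\Lambda$ with $\langle z^*,-\theta\rangle>0$ for every $\theta\in\Theta\setminus\{0\}$.*

**Proof.** Put $\rho(\theta):=\liminf_{t\downarrow0}\operatorname{dist}(t\theta;I)/t$. This function is positively homogeneous, $1$-Lipschitzian, and positive on $\Theta\setminus\{0\}$. Since $I-\Theta\subset I$, we have $\rho(\theta+\theta')\ge\rho(\theta)$ for $\theta'\in\Theta$.

By separability, $\Theta\setminus\{0\}$ is covered by countably many convex sets

$$B_i:=\{\theta\in\Theta\mid\|\theta-\theta_i\|<\rho(\theta_i)/2\},\qquad\theta_i\in\Theta\setminus\{0\},\ i\ge1.$$

On $K_i:=(2^{i+1}/\rho(\theta_i))B_i$ we have $\rho\ge2^i$. Every point of $K:=\operatorname{co}\bigcup_iK_i$ is a finite convex combination $\sum s_i\theta_i'$ with $\theta_i'\in K_i$, and some coefficient satisfies $s_i\ge2^{-i}$. Hence $\rho\ge1$ on $K$. Also, $K$ contains a positive multiple of each nonzero element of $\Theta$.

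Let $D:=(-K)\times\{0\}$. Fix $\tau=(h,\zeta,\pi,(-\theta,0))$ with $\theta\in K$, and write $u:=\bar u+th$ and $\Delta_t:=\Delta(\bar b,t;\tau)$. The quantity $\Delta_t$ stays bounded as $t\downarrow0$, and

$$\operatorname{dist}(f(u)-f(\bar u)-t\theta;\Theta)\le t\Delta_t,\qquad\operatorname{dist}((u,-q(u));\operatorname{gph}Q)\le t\Delta_t.$$

Choose $(u_1,v_1)\in\operatorname{gph}Q$ within $t\Delta_t+t^2$ of $(u,-q(u))$. Then $\|q(u_1)+v_1\|\le\ell(t\Delta_t+t^2)$. For small $t$, the error bound gives $u_2\in\Omega\cap U$ with $\|u_2-u\|\le(2+\kappa\ell)(t\Delta_t+t^2)$. Consequently,

$$\operatorname{dist}(t\theta;I)\le c\,(t\Delta_t+t^2),\qquad c:=1+\ell(2+\kappa\ell).$$

Thus $\liminf_{t\downarrow0}\Delta_t\ge1/c$ for every $\tau$, which gives $\operatorname{gap}(D)\ge1/c$. Theorem 5.2 provides a multiplier with $\inf_{\theta\in K}\langle z^*,-\theta\rangle>0$, and the assertion follows. $\triangle$

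## References

[1] Bao, T.Q., Gupta, P., Mordukhovich, B.S.: Necessary conditions in multiobjective optimization with equilibrium constraints. *J. Optim. Theory Appl.* **135**, 179–203 (2007)

[2] Bao, T.Q., Mordukhovich, B.S.: Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. *Math. Program.* **122**, 301–347 (2010)

[3] Borwein, J.M.: Proper efficient points for maximizations with respect to cones. *SIAM J. Control Optim.* **15**, 57–63 (1977)

[4] Borwein, J.M., Fitzpatrick, S.: Weak\* sequential compactness and bornological limit derivatives. *J. Convex Anal.* **2**, 59–67 (1995)

[5] Bui, H.T., Kruger, A.Y.: Extremality, stationarity and generalized separation of collections of sets. arXiv:1808.05740

[6] Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.* **344**, 307–324 (1994)

[7] Gfrerer, H.: On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. *Set-Valued Var. Anal.* **21**, 151–176 (2013)

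[8] Hintermüller, M., Mordukhovich, B.S., Surowiec, T.: Several approaches for the derivation of stationarity conditions for elliptic MPECs with upper-level control constraints. *Math. Program.* **146**, 555–582 (2014)

[9] Ioffe, A.D.: Necessary conditions in nonsmooth optimization. *Math. Oper. Res.* **9**, 159–189 (1984)

[10] Ioffe, A.D.: *Variational Analysis of Regular Mappings.* Springer, Cham, 2017

[11] Kreps, D.M.: Arbitrage and equilibrium in economies with infinitely many commodities. *J. Math. Econom.* **8**, 15–35 (1981)

[12] Liu, X., Lü, Q., Zhang, H., Zhang, X.: Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652

[13] Mao, W., Ye, J.J.: Directional optimality conditions for optimization problems in Asplund spaces. arXiv:2608.26328

[14] Mehlitz, P.: On the sequential normal compactness condition and its restrictiveness in selected function spaces. *Set-Valued Var. Anal.* **27**, 763–782 (2019)

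[15] Mordukhovich, B.S.: Optimization and equilibrium problems with equilibrium constraints in infinite-dimensional spaces. Research Report 2006-3, Department of Mathematics, Wayne State University (2006)

[16] Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation, I: Basic Theory.* Springer, Berlin, 2006

[17] Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation, II: Applications.* Springer, Berlin, 2006

[18] Mordukhovich, B.S.: Multiobjective optimization problems with equilibrium constraints. *Math. Program.* **117**, 331–354 (2009)

[19] Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. *SIAM J. Optim.* **8**, 287–299 (1998)

[20] Zheng, X.Y., Ng, K.F.: The Lagrange multiplier rule for multifunctions in Banach spaces. *SIAM J. Optim.* **17**, 1154–1175 (2006)
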